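# A Computational Threshold for Robust Learning of Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ising models of bounded degree can be learned from clean samples in polynomial time at every temperature. When an $\varepsilon$ fraction of the samples is corrupted, efficient algorithms with dimension-independent total variation error were known only under Dobrushin's high-temperature condition. We show that corruption creates a computational threshold, and we locate it. For models of maximum degree $\Delta$ and couplings of magnitude at most $\beta$, it is the tree uniqueness threshold $(\Delta-1)\tanh\beta=1$. Below it, a polynomial-time algorithm achieves error $O(\sqrt\varepsilon)$. Above it, even error $1-o(1)$ under Huber contamination of rate $o(1)$ requires superpolynomial time, assuming subexponential hardness of learning parity with noise. The lower bound holds for known graphs and improper learners, and is unconditional for statistical query algorithms. It also shows that the constant in Dobrushin's condition cannot be increased.

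## 1 Introduction

Phase transitions govern the complexity of sampling from Ising models. With couplings of arbitrary sign, sampling on bounded-degree graphs becomes hard at the tree uniqueness threshold (Sly and Sun, 2014; Galanis et al., 2016). Learning has no such transition: clean samples suffice to recover the model in polynomial time at any constant temperature (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017).

Much less is known when an $\varepsilon$ fraction of the data is corrupted. A minimum distance estimator achieves total variation error $O(\varepsilon)$ from polynomially many samples at every temperature (Devroye et al., 2020), but it is not efficient. Diakonikolas et al. (2021) achieve error $O(\varepsilon\log(1/\varepsilon))$ efficiently for zero-field models under Dobrushin's condition. To our knowledge, the strongest computational lower bound only excludes error $o(\varepsilon\log(1/\varepsilon))$, in the statistical query model (Diakonikolas et al., 2022). It is therefore consistent with prior work that temperature plays no role here either. We study the following case of the question posed by Cheng et al. (2018, Question 1):

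*At which temperatures can Ising models be learned from corrupted data in polynomial time, with error independent of the dimension?*

We determine the answer at every temperature except the critical one.

1. **Non-uniqueness:** Section 3 shows that when $(\Delta-1)\tanh\beta>1$, no polynomial-time learner achieves any constant error below $1$ at any constant contamination rate. This holds under a noisy parity assumption, and unconditionally for statistical query algorithms. The reduction stores a secret in many weak edges. These edges control the weights of the phases, but affect each phase so little that contamination erases their trace.

2. **Uniqueness:** Section 4 gives a polynomial-time proper learner with error $O(\sqrt\varepsilon)$ when $(\Delta-1)\tanh\beta<1$. It allows an unknown graph, any bounded external field, and adaptive corruption.

3. **Implications:** Dobrushin's condition bounds the width $\max_i\sum_j|J_{ij}|$ by a constant below $1$. We obtain hardness for every constant width above $1$. Hardness persists even if the learner is given the parameters to Euclidean accuracy $\varepsilon$.

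## 2 Preliminaries

**Ising models.** An Ising model on a graph $G$ with $N$ vertices is a distribution on $\{\pm1\}^N$ of the form
$$P(x)\propto\exp\Big(\sum_{ij\in E(G)}J_{ij}x_ix_j+\sum_ih_ix_i\Big).$$
For $\Delta\ge3$, let $\mathcal I(\Delta,\beta,B)$ be the class of models with maximum degree at most $\Delta$, $|J_{ij}|\le\beta$ and $|h_i|\le B$. We write
$$\tau=\tanh\beta,\qquad \beta_c=\operatorname{artanh}\frac1{\Delta-1}.$$

**Notation.** Total variation distance is $d_{\rm TV}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Constants may depend on $\Delta,\beta,B$ and on the noise rate $\eta$ below.

**Learning setups.** Under *Huber contamination*, the learner receives i.i.d. samples from $(1-\varepsilon)P+\varepsilon P'$ for an arbitrary $P'$. Under *adaptive corruption*, an adversary inspects a clean sample and replaces an $\varepsilon$ fraction of it. Our lower bounds use the first model and our upper bound uses the second.

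An *evaluator* for $\widehat P$ is a deterministic program that, on input $x$, returns a number within a factor $2$ of $Z\widehat P(x)$. Here $Z>0$ is fixed but need not be known, and the program must run within the learner's time bound. The parameters of any Ising model give an evaluator, so learners that output evaluators include all proper learners.

A *statistical query (SQ) algorithm* with tolerance $\xi$ submits functions $q:\{\pm1\}^N\to[-1,1]$ and receives their expectations under the data distribution to within $\xi$ (Kearns, 1998). Its computation and output format are unrestricted.

**Learning parity with noise (LPN).** An LPN example with secret $s\in\{0,1\}^n$ is a pair $(a,b)$. The vector $a\in\{0,1\}^n$ is uniform, and $b=\langle s,a\rangle+e \bmod 2$ for an independent $e\sim\mathrm{Ber}(\eta)$.

**Assumption 1 (Subexponential LPN).** There are $\eta\in(0,1/2)$ and $\alpha\in(1/2,1)$ for which no randomized algorithm running in time $2^{n^\alpha}$ distinguishes, with advantage $1/3$ for all large $n$, LPN examples with a uniform secret from uniform elements of $\{0,1\}^{n+1}$.

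The best known algorithms take time $2^{\Theta(n/\log n)}$ (Blum et al., 2003).

## 3 Hardness in the non-uniqueness regime

Fix $\beta>\beta_c$. Since the class grows with $\beta$, we may decrease $\beta$ slightly and assume that $\tau$ is rational.

A reduction must generate data without knowing the secret, although clean samples reveal the parameters of the model. We resolve this in two steps. First we simulate an arbitrary "logical" Ising model using couplings that contamination can hide. We then choose a logical model whose contaminated samples are LPN examples.

### 3.1 Hiding couplings in phases

**Definition 1 (Gadget).** For even $t$, a gadget is a uniformly random simple graph with $t^2$ inner vertices of degree $\Delta$ and $t$ *terminals* of degree $1$. It carries the zero-field model with all couplings equal to $\beta$. The *phase* of a configuration is the majority of its first $t-1$ terminal spins.

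Above the threshold, the terminals behave like independent noisy copies of one sign.

**Lemma 1.** There are constants $\mu\in(0,1)$ and $C_0$ such that the following holds for all large even $t$. Let $Q^\pm$ be the product distributions on $\{\pm1\}^t$ with coordinate means $\pm\mu$. For every $\xi\in\{\pm1\}^t$,
$$\mathbb E_{\rm gadget}\big[\Pr(\text{terminal spins}=\xi)\big]\le C_0\big(Q^+(\xi)+Q^-(\xi)\big).$$

The proof is in Appendix B.1.

To simulate $M$ logical spins, take $M$ independent gadgets with $t=2MR$. Join each pair $u<v$ by $R$ edges between terminals, called *links*, following a fixed pattern that uses each terminal at most once. Add isolated vertices as needed. The resulting *host graph* has maximum degree $\Delta$.

Let $\nu$ be the zero-field model with coupling $\beta$ on gadget edges and $0$ on links. Write $Y(x)\in\{\pm1\}^M$ for the vector of phases. By symmetry, $Y$ is uniform under $\nu$.

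We realize a logical coupling $K_{uv}$ by giving each of its links the coupling $K_{uv}/(R\mu^2)$. Their total energy is about $K_{uv}Y_uY_v$, with fluctuations of order $|K_{uv}|/\sqrt R$. For large $R$, the links therefore change the law of $Y$ and almost nothing else.

### 3.2 Approximating noisy parity from below

Let $r=\lfloor n/2\rfloor$. Let $D_s$ be the law of $r$ independent LPN examples $z=(z^1,\dots,z^r)$, and let $D_{\rm null}$ be uniform on the same space.

The log-likelihood of one example is a function of the integer $\kappa=b+\sum_is_ia_i$. Allocating a logical spin to every possible parity would need $2^n$ spins. However, $\kappa$ usually lies in a window of
$$k=2\Big\lceil\sqrt{(n/2)\log(8r/\varepsilon)}\Big\rceil+4$$
integers, on which a low-degree polynomial interpolates the log-likelihood.

Interpolation alone is not enough. The polynomial can be huge outside the window, and exponentiating it would move nearly all the mass there. We use a polynomial that stays *below* the log-likelihood everywhere. This removes a little probability mass, which Huber contamination can restore.

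**Definition 2 (Encoding).** The logical spins are a reference spin $\sigma_0$ and spins $\sigma_{j,S}$, for $1\le j\le r$ and nonempty $S\subseteq\{1,\dots,n+1\}$ with $|S|\le k$. Let $M$ be their number, and put $y_{j,S}=(1+\sigma_0\sigma_{j,S})/2$. We say that $\sigma$ *encodes* $z$ if $y_{j,S}=\prod_{i\in S}z^j_i$ for all $j,S$. We call $\sigma$ *valid* if it encodes some $z$.

Each $z$ has exactly two encodings. Let $\pi_s$ be the law of a uniformly chosen encoding of $z\sim D_s$.

**Lemma 2.** Let $2^{-n}\le\varepsilon\le1/2$. There is $1\le L\le n^{O(k)}$ such that, for every $s$, some function
$$\omega_s(\sigma)=\exp\Big(c_s+\sum_{u<v}K_{uv}\sigma_u\sigma_v\Big),\qquad \sum_{u<v}|K_{uv}|\le L,$$
has the following properties.

1. $\omega_s\le\pi_s$ on valid configurations.
2. $\omega_s=\pi_s$ on a set of $\pi_s$-probability at least $1-\varepsilon/4$.
3. $\omega_s\le e^{-M-3n}$ on invalid configurations.

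The proof is in Appendix B.2.

### 3.3 Reduction and guarantees

**Algorithm 1 (Embed).** Input: a host graph and examples $z$.

1. Choose a uniformly random encoding $\sigma$ of $z$.
2. Draw $x\sim\nu$.
3. For each gadget $u$ with $Y_u(x)\ne\sigma_u$, negate all its spins.
4. Return $x$.

This procedure does not use the secret. Since $\nu$ is a zero-field ferromagnet, it can be implemented in polynomial time with exponentially small error (Fact 1, Appendix D). Let $W_s$ and $W_{\rm null}$ be its output laws on inputs from $D_s$ and $D_{\rm null}$. Then
$$W_s(x)=2^M\nu(x)\,\pi_s(Y(x)).\tag{1}$$

**Proposition 1 (Simulation).** Let $n$ be large, $2^{-n}\le\varepsilon\le1/2$, and
$$\log N\ge C\sqrt{n\log(n/\varepsilon)}\,\log n.$$
In expected time $\mathrm{poly}(N)$ we can generate a host graph on $N$ vertices that has the following property with probability at least $1-2^{-n}$. For every $s$ there is a model $P_s\in\mathcal I(\Delta,\beta,0)$ on this graph with
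$$\sum_x\big((1-\varepsilon)P_s(x)-W_s(x)\big)_+\le2^{-2n}.\tag{2}$$
Consequently, $W_s$ is within total variation $2^{-2n}$ of a Huber contamination of $P_s$. Moreover, the couplings of $P_s$ are within Euclidean distance $\varepsilon$ of those of $\nu$.

The proof is in Appendix B.3. A learner for $P_s$ must detect the parity structure in its input, which gives our main results.

**Theorem 1 (Computational lower bound).** Let $\Delta\ge3$ and $\beta>\beta_c$. Suppose Assumption 1 holds, fix $0<c<(2\alpha-1)/(1+\alpha)$, and set
$$\varepsilon=e^{-(\log N)^c},\qquad T=N^{(\log N)^c}.$$
No algorithm running in time $T$ can, for every $P\in\mathcal I(\Delta,\beta,0)$ and every Huber contamination of rate $\varepsilon$, output with probability $2/3$ an evaluator for a distribution $\widehat P$ with
$$d_{\rm TV}(\widehat P,P)\le1-\varepsilon.$$
This holds even if the algorithm is given the graph and a coupling vector within Euclidean distance $\varepsilon$ of the true one.

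**Theorem 2 (Unconditional SQ lower bound).** Let $\Delta\ge3$, $\beta>\beta_c$ and $0<c<1/2$, and define $\varepsilon,T$ as above. No SQ algorithm making $T$ queries of tolerance $1/T$ achieves the guarantee in Theorem 1, whatever its representation of $\widehat P$.

Both proofs are in Appendix B.4. Since $\varepsilon\to0$, the theorems exclude every constant error below $1$ at every constant contamination rate.

**Sharpness of Dobrushin's condition.** Given $\lambda>1$, choose $\Delta$ with $\Delta\operatorname{artanh}(1/(\Delta-1))<\lambda$. This is possible because the left side tends to $1$. Taking $\beta=\lambda/\Delta$ gives the following.

**Corollary 1.** For every constant $\lambda>1$, Theorems 1 and 2 hold for zero-field Ising models with $\max_i\sum_j|J_{ij}|\le\lambda$.

For every constant $\lambda<1$, this class is efficiently and robustly learnable (Diakonikolas et al., 2021).

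## 4 Robust learning in the uniqueness regime

The hard models have nearly identical parameters but very different laws. Below the threshold, concentration prevents this.

**Lemma 3.** Let $\beta<\beta_c$ and $P\in\mathcal I(\Delta,\beta,B)$. If flipping $x_j$ changes $f(x)$ by at most $c_j$, then
$$\log\mathbb E_Pe^{f-\mathbb E_Pf}\le C\sum_jc_j^2.$$

Applied to the difference of two energies, the lemma reduces our task to Euclidean parameter estimation. We do this by running gradient descent on the pseudolikelihood, with robust estimates of the gradients.

External fields can give the raw gradients variance of order $N$, so we first center the data. For an estimate $\widehat m\in[-1,1]^N$ of the mean, let $\tilde x=(1,x-\widehat m)$, with coordinates indexed by $0,\dots,N$. Define
$$\ell(\theta;x)=\sum_{i=1}^N\Big(\log\cosh\langle\theta_i,\tilde x\rangle-x_i\langle\theta_i,\tilde x\rangle\Big)$$
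on the convex set
$$\Theta=\{\theta:\ \theta_{ii}=0\text{ and }\|\theta_i\|_1\le B+2\Delta\beta\text{ for all }i\}.$$
Gradients are taken in the coordinates other than $\theta_{ii}$. The true parameter $\theta^*\in\Theta$ has $\theta^*_{ij}=J_{ij}$ and $\theta^*_{i0}=h_i+\sum_jJ_{ij}\widehat m_j$.

**Algorithm 2 (Robust pseudolikelihood).** Input: a corrupted sample. RobustMean is the estimator of Fact 3, with the variance bounds given in Appendix C.3.

1. Apply RobustMean to the sample, and project the result onto $[-1,1]^N$ to obtain $\widehat m$.
2. Start from $\theta=0$. For $O(\log(N/\varepsilon))$ rounds, apply RobustMean to the sample gradients $\nabla\ell(\theta;x)$, take a small constant step against the result, and project onto $\Theta$.
3. Form $J'$ by keeping the $\Delta$ entries of largest magnitude in each row of $(\theta_{ij})_{i,j\ge1}$.
4. For $i<j$, set $\widehat J_{ij}=\widehat J_{ji}$ to $0$ if $J'_{ji}=0$, and otherwise to $J'_{ij}$ clipped to $[-\beta,\beta]$.
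5. Set $\widehat h_i$ to $\theta_{i0}-\sum_j\widehat J_{ij}\widehat m_j$ clipped to $[-B,B]$, and return $(\widehat J,\widehat h)$.

The analysis rests on the following moment bounds.

**Lemma 4.** Let $\beta<\beta_c$ and $\|\widehat m-\mathbb E_Px\|\le1$. There is a constant $C$ such that, under $P$:

1. $\mathbb E\langle a,\tilde x\rangle^2\ge\|a\|^2/C$ and $\mathbb E\langle a,\tilde x\rangle^4\le C\|a\|^4$ for all $a$.
2. $\mathbb E\nabla\ell(\theta^*;x)=0$, and $\mathbb E\langle A,\nabla\ell(\theta^*;x)\rangle^2\le C\|A\|^2$ for all $A$ with $A_{ii}=0$.

**Theorem 3 (Efficient learning).** Let $\beta<\beta_c$ and $P\in\mathcal I(\Delta,\beta,B)$. Given at least $CN^4\log(N/\delta)/\varepsilon$ samples under adaptive corruption of rate $\varepsilon$, Algorithm 2 runs in polynomial time. With probability at least $1-\delta$, it returns $\widehat P\in\mathcal I(\Delta,\beta,B)$ with
$$d_{\rm TV}(\widehat P,P)\le C\sqrt\varepsilon.$$

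The proofs are in Appendix C. Where the algorithm of Diakonikolas et al. (2021) applies, its error rate is better. Theorem 3 shows that dimension-independent error remains achievable up to the point where Theorem 1 begins.

## 5 Conclusion

Under subexponential LPN, the computational threshold for robustly learning bounded-degree Ising models in total variation is the tree uniqueness threshold. Our results leave open the critical case $\beta=\beta_c$, hardness at polynomially small contamination rates, and purely ferromagnetic models, since our links have both signs.

## References

- J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. FOCS, 2015.
- F. Bencs, M. Borbényi, and P. Csikvári. Random cluster model on regular graphs. Communications in Mathematical Physics, 2023.
- A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.
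- A. Bogdanov, E. Mossel, and S. Vadhan. The complexity of distinguishing Markov random fields. RANDOM, 2008.
- B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. European Journal of Combinatorics, 1980.
- G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC, 2015.
- G. Bresler, F. Koehler, and A. Moitra. Learning restricted Boltzmann machines via influence maximization. STOC, 2019.
- J.-R. Chazottes, P. Collet, C. Külske, and F. Redig. Concentration inequalities for random fields via coupling. Probability Theory and Related Fields, 2007.
- Y. Cheng, I. Diakonikolas, D. Kane, and A. Stewart. Robust learning of fixed-structure Bayesian networks. NeurIPS, 2018.
- Y. Cheng and H. Lin. Robust learning of fixed-structure Bayesian networks in nearly-linear time. ICLR, 2021.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.
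- L. Devroye, A. Mehrabian, and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. Electronic Journal of Statistics, 2020.
- I. Diakonikolas and D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.
- I. Diakonikolas, D. Kane, A. Stewart, and Y. Sun. Outlier-robust learning of Ising models under Dobrushin's condition. COLT, 2021.
- I. Diakonikolas, D. Kane, and Y. Sun. Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. COLT, 2022.
- A. Galanis, D. Štefankovič, and E. Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. Combinatorics, Probability and Computing, 2016.
- H. Guo and M. Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. Annals of Applied Probability, 2018.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
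- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. STOC, 1994.
- A. Klivans and R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.
- A. Prasad, V. Srinivasan, S. Balakrishnan, and P. Ravikumar. On learning Ising models under Huber's contamination model. NeurIPS, 2020a.
- A. Prasad, A. Suggala, S. Balakrishnan, and P. Ravikumar. Robust estimation via robust gradient estimation. JRSS B, 2020b.
- A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. Preprint, 2026.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
- I. Rosenberg. Reduction of bivalent maximization to the quadratic case. Cahiers du Centre d'Études de Recherche Opérationnelle, 1975.
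- A. Sly. Computational transition at the uniqueness threshold. FOCS, 2010.
- A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. Annals of Probability, 2014.
- E. Sudderth, M. Wainwright, and A. Willsky. Loop series and Bethe variational bounds in attractive graphical models. NIPS, 2007.
- M. Vuffray, S. Misra, A. Lokhov, and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. NIPS, 2016.
- D. Weitz. Counting independent sets up to the tree threshold. STOC, 2006.

## A Related works

The closest works are Diakonikolas et al. (2021, 2022). The former gives the algorithm whose width condition we show to be sharp. The latter concerns the optimal logarithmic factor at high temperature, whereas we rule out any dimension-independent guarantee at low temperature. Prasad et al. (2020a) study parameter and structure estimation under Huber contamination. Cheng et al. (2018) and Cheng and Lin (2021) treat balanced Bayesian networks with known structure.

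A second line of work derives hardness from graphical models. Representing a logical spin by the phase of a random graph is due to Sly (2010), and was developed for Ising models by Sly and Sun (2014) and Galanis et al. (2016). Lemma 1 is a one-sided version of their gadget estimates. Its proof combines the loop-series positivity of Sudderth et al. (2007) with a rank-two representation, as used by Bencs et al. (2023). Bogdanov et al. (2008) and Bresler et al. (2019) prove hardness for models with hidden variables, and Risteski and Vuong (2026) prove hardness of learning a sampler. In our setting every spin is observed, no sampler is required, and the task is easy without contamination. The new step is to use weak links so that a single procedure, independent of the logical couplings, simulates the contaminated data.

Kearns et al. (1994) used noisy parity to prove hardness of learning evaluators. Interpolating a symmetric function on its typical window is a standard technique (Alman and Williams, 2015), which Daniely (2016) applied to agnostic learning of halfspaces. Rohatgi et al. (2025) use subexponential LPN for misspecified autoregressive models. Our quadratic penalty is that of Rosenberg (1975).

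Finally, our upper bound combines robust gradient descent (Prasad et al., 2020b; Diakonikolas et al., 2021), the self-avoiding walk recursion (Weitz, 2006), and the martingale approach to concentration (Chazottes et al., 2007).

## B Hardness proofs (Section 3)

### B.1 Proof of Lemma 1

For $x\in\{\pm1\}$, define
$$v_x=(1,x\sqrt\tau),\qquad g_x(\varphi)=\cos\varphi+x\sqrt\tau\sin\varphi,\qquad F=g_+^\Delta+g_-^\Delta.$$
Up to a constant factor, an edge with endpoint spins $x,y$ has weight $1+\tau xy=\langle v_x,v_y\rangle$. Let $Z$ be the partition function with these weights, and let $Z(\xi)$ be its restriction to terminal spins $\xi$. We prove three claims.

**Claim 1.** $F$ is even and nonnegative on $[-\pi/2,\pi/2]$. On $[0,\pi/2]$ it has a unique maximizer $\varphi_*$, with $\mu:=\sqrt\tau\tan\varphi_*\in(0,1)$. Writing $F_*=F(\varphi_*)$, there is $c>0$ such that
$$F(\varphi)\le F_*e^{-c(\varphi-\varphi_*)^2}\qquad(0\le\varphi\le\pi/2).$$

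*Proof.* Evenness and nonnegativity follow from the binomial expansion. Put
$$d=\Delta-1,\quad w=\sqrt\tau\tan\varphi,\quad U=(1+w)^d+(1-w)^d,\quad V=(1+w)^d-(1-w)^d.$$
Then $F=(U+wV)(1+w^2/\tau)^{-\Delta/2}$, and
$$\frac{\mathrm d\log F}{\mathrm dw}=\frac{\Delta(\tau V-wU)}{(U+wV)(\tau+w^2)}.$$

For $w\ge1$ this derivative is negative, because $V>0$, $\tau<1$ and
$$wU-V=(w^2-1)\big((1+w)^{d-1}-(1-w)^{d-1}\big)\ge0.$$

For $w=\tanh y\in(0,1)$, we have $V/(wU)=\tanh(dy)/\tanh y$. Its logarithmic derivative in $y$ is $2d/\sinh(2dy)-2/\sinh(2y)<0$, and it decreases from $d$ to $1$. Since $\tau d>1>\tau$, the function $\tau V-wU$ changes sign exactly once on $(0,1)$, from positive to negative, at a simple zero. The maximum is therefore unique and nondegenerate. Compactness gives the stated bound. ∎

**Claim 2.** Every gadget satisfies $Z\ge Z_*:=F_*^{t^2}(2\cos\varphi_*)^t$.

*Proof.* Abbreviate $g_x=g_x(\varphi_*)=(1+x\mu)\cos\varphi_*>0$, and put $\bar g_x=\sin\varphi_*-x\sqrt\tau\cos\varphi_*$. Then $1+\tau xy=g_xg_y+\bar g_x\bar g_y$. Expanding over the edges gives
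$$Z=\sum_{A\subseteq E}\ \prod_i\ \sum_{x=\pm1}g_x^{\deg(i)-\deg_A(i)}\,\bar g_x^{\deg_A(i)}.$$
The term $A=\varnothing$ equals $Z_*$, so it suffices to show that all vertex factors are nonnegative.

A terminal contributes $2\cos\varphi_*$ or $2\sin\varphi_*$. An inner vertex with $\deg_A(i)=j$ contributes
$$T_j=g_+^\Delta\rho_+^j+g_-^\Delta\rho_-^j,\qquad \rho_x=\bar g_x/g_x.$$
We have $T_1=-F'(\varphi_*)/\Delta=0$. Since $\rho_->0$ and $g_+>g_-$, this implies $|\rho_+|<\rho_-$. Hence, for $j\ge1$,
$$T_j=g_-^\Delta\rho_-\big(\rho_-^{j-1}-\rho_+^{j-1}\big)\ge0.\qquad∎$$

**Claim 3.** If the half-edges are matched uniformly at random, allowing loops and multiple edges, then $\mathbb EZ(\xi)\le CZ_*(Q^+(\xi)+Q^-(\xi))$.

*Proof.* There are $2p=\Delta t^2+t$ half-edges. Fix all spins, and give each half-edge the vector $v_x$ of its vertex. By Wick's formula, the sum over matchings of the product of edge weights is $\mathbb E\prod\langle v_x,X\rangle$. Here the product ranges over half-edges and $X$ is a standard Gaussian in $\mathbb R^2$.

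Divide by the number $(2p-1)!!$ of matchings, pass to polar coordinates using $\mathbb E\|X\|^{2p}=2^pp!$, and sum over the inner spins. This gives
$$\mathbb EZ(\xi)=\frac{2^pp!}{(2p-1)!!}\cdot\frac1\pi\int_{-\pi/2}^{\pi/2}F(\varphi)^{t^2}\prod_{i=1}^tg_{\xi_i}(\varphi)\,\mathrm d\varphi.$$
We used that the integrand has period $\pi$. The first factor is $4^p/\binom{2p}p\le2\sqrt p=O(t)$.

Since $g_\pm(\varphi_*)>0$, we have $|g_x(\varphi)|\le g_x(\varphi_*)e^{C|\varphi-\varphi_*|}$. By Claim 1, the integral over $[0,\pi/2]$ is at most
$$Z_*Q^+(\xi)\int_{\mathbb R}e^{-ct^2y^2+Ct|y|}\,\mathrm dy=O(1/t)\,Z_*Q^+(\xi).$$
The integral over $[-\pi/2,0]$ has the same bound with $Q^-$. ∎

By Fact 2, conditioning on a simple graph increases $\mathbb EZ(\xi)$ by at most a constant factor. Dividing by the lower bound in Claim 2 proves the lemma. ∎

### B.2 Proof of Lemma 2

For an integer $\kappa$, let $\lambda(\kappa)$ be $\log(2^{-n}(1-\eta))$ if $\kappa$ is even, and $\log(2^{-n}\eta)$ if it is odd. An example $(a,b)$ has probability $e^{\lambda(\kappa)}$, where $\kappa=b+\sum_is_ia_i$.

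**The polynomial.** Put $w=\sqrt{(n/2)\log(8r/\varepsilon)}$, and let $|s|$ be the Hamming weight of $s$. Choose a set $I$ of $k$ consecutive integers that contains all integers within $w+1$ of $|s|/2$. By Hoeffding's inequality and a union bound, all $r$ examples have $\kappa\in I$ with probability at least $1-\varepsilon/4$.

Let $p_0$ be the polynomial of degree less than $k$ that interpolates $\lambda$ on $I$. By Lagrange's formula, $|p_0|$ and $|\lambda|$ are at most some $V=n^{O(k)}$ on $\{0,\dots,n+1\}$. Define
$$p(\kappa)=p_0(\kappa)-2V\prod_{i\in I}(\kappa-i).$$
Since $k$ is even, the product is at least $1$ at every integer outside $I$. Thus $p=\lambda$ on $I$, and $p\le\lambda$ on $\{0,\dots,n+1\}$.

As a function of the bits of one example, $p(\kappa)$ is a multilinear polynomial of degree at most $k$. Its values have magnitude $n^{O(k)}$, so by Möbius inversion its coefficients do too. Replace each monomial by its variable $y_{j,S}$ and sum over $j$. We obtain an affine function $f_s(y)$ whose coefficients have total magnitude at most some $V'=n^{O(k)}$.

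On encodings of $z$ we have $e^{f_s(y)}\le D_s(z)$, with equality when every example has $\kappa\in I$.

**The penalty.** For bits $y_1,y_2,y_3$, the quadratic
$$y_1y_2-2y_3(y_1+y_2)+3y_3$$
is zero if $y_3=y_1y_2$ and at least $1$ otherwise. Let $\mathrm{pen}(y)$ be its sum over the triples $(y_{j,S\setminus\{i\}},y_{j,\{i\}},y_{j,S})$ with $|S|\ge2$ and $i=\max S$. By induction on $|S|$, the penalty vanishes exactly on valid configurations.

Set
$$\omega_s(\sigma)=\tfrac12\exp\big(f_s(y)-(V'+M+3n)\,\mathrm{pen}(y)\big).$$
Properties 1–3 follow. Substituting $y_u=(1+\sigma_0\sigma_u)/2$ turns the exponent into a constant plus pair interactions. Since $M=n^{O(k)}$, their total magnitude is $n^{O(k)}$, uniformly in $s$. ∎

### B.3 Proof of Proposition 1

Take $R=\lceil C_1L^2(L+M+n)/\varepsilon^2\rceil$ for a large constant $C_1$. The gadgets use $M(t^2+t)=n^{O(k)}\varepsilon^{-O(1)}$ vertices, which is at most $N$ by hypothesis. By Fact 2, they can be generated by rejection sampling.

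**Concentration of the links.** Let $O_{uv}(x)$ be the average of $x_ix_j$ over the $R$ links between gadgets $u$ and $v$. Define
$$\mathcal G=\Big\{x:\ |O_{uv}(x)-\mu^2Y_u(x)Y_v(x)|\le\frac{\varepsilon\mu^2}{4L}\ \text{ for all }u<v\Big\}.$$
This event depends only on the terminals, and does not depend on $s$.

Fix $\sigma\in\{\pm1\}^M$, and suppose the terminals have law $\bigotimes_uQ^{\sigma_u}$. Apply Hoeffding's inequality to the $M$ majorities and the $\binom M2$ averages. It bounds the probability of $\mathcal G^c$ by $M^2\exp(-R\varepsilon^2\mu^4/(32L^2))$. Lemma 1 and independence of the gadgets then give
$$\mathbb E\,\nu(\mathcal G^c)\le(2C_0)^MM^2\exp\Big(-\frac{R\varepsilon^2\mu^4}{32L^2}\Big).$$
For large $C_1$, Markov's inequality shows that, with probability at least $1-2^{-n}$,
$$2^Me^{2L/\mu^2}\nu(\mathcal G^c)\le2^{-3n}.\tag{3}$$
Fix a graph satisfying (3).

**The model.** Take $K$ and $c_s$ from Lemma 2. Let $P_s$ have coupling $\beta$ on gadget edges and $K_{uv}/(R\mu^2)$ on each link between $u$ and $v$. The link couplings have Euclidean norm at most $L/(\mu^2\sqrt R)\le\min(\varepsilon,\beta)$. This proves membership in the class and the claim about parameters.

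The distribution $P_s$ is the normalization of
$$\widetilde P(x)=2^M\nu(x)\,\omega_s(Y(x))\,e^{\mathcal E(x)},\qquad \mathcal E=\sum_{u<v}K_{uv}\big(\mu^{-2}O_{uv}-Y_uY_v\big).$$
We have $|\mathcal E|\le\varepsilon/4$ on $\mathcal G$, and $|\mathcal E|\le2L/\mu^2$ everywhere.

**Domination.** Equations (1) and (3) give $W_s(\mathcal G^c)\le2^{-3n}\le\varepsilon/4$. By property 2 of Lemma 2,
$$\sum_x\widetilde P(x)\ge e^{-\varepsilon/4}(1-\varepsilon/2)\ge\tfrac12.$$
If $x\in\mathcal G$ and $Y(x)$ is valid, property 1 therefore gives
$$(1-\varepsilon)P_s(x)\le\frac{(1-\varepsilon)e^{\varepsilon/2}}{1-\varepsilon/2}\,W_s(x)\le W_s(x).$$

It remains to bound the mass of the other configurations. Since $\omega_s\le1$, equation (3) gives $\widetilde P(\mathcal G^c)\le2^{-3n}$. Since $Y$ is uniform under $\nu$, property 3 bounds the $\widetilde P$-mass of points in $\mathcal G$ with invalid phases by $2\cdot2^Me^{-M-3n}$. These two sets have total $P_s$-mass at most $6\cdot2^{-3n}\le2^{-2n}$, which proves (2).

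Finally, let $\zeta$ be the left side of (2). The measure $(W_s-(1-\varepsilon)P_s)_+$ has mass $\varepsilon+\zeta$. If $P'$ is its normalization, then
$$d_{\rm TV}\big((1-\varepsilon)P_s+\varepsilon P',\,W_s\big)=\zeta.\qquad∎$$

### B.4 Proofs of Theorems 1 and 2

**Parameters.** For Theorem 2, put $\alpha=1$ and $\eta=1/4$. In both theorems, the condition on $c$ lets us choose $\gamma$ with
$$\frac1{2-c}<\gamma<\frac\alpha{1+c}.$$
Given $n$, let $N=\lceil e^{n^\gamma}\rceil$. Then $\log(1/\varepsilon)=O(n^{\gamma c})=o(n)$ and $\log T=o(n^\alpha)$. Since $(1+\gamma c)/2<\gamma$, Proposition 1 applies for large $n$. We give the learner the host graph and the couplings of $\nu$, neither of which depends on $s$.

We use two observations. First, by (2), a successful output satisfies
$$\sum_x\min\big(\widehat P(x),W_s(x)\big)\ge(1-\varepsilon)\varepsilon-2^{-2n}\ge\varepsilon/2.\tag{4}$$
Second, the input of Embed is determined by its output. With $\rho=(\sqrt\eta+\sqrt{1-\eta})/\sqrt2<1$, a calculation on one example gives
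$$\sum_x\sqrt{W_sW_{\rm null}}=\rho^r,\qquad \sum_x\sqrt{W_sW_{s'}}=\rho^{2r}\quad(s\ne s').\tag{5}$$

**Proof of Theorem 1.** Suppose a learner exists. We construct a distinguisher for a source that supplies either LPN examples or uniform examples.

1. Generate a host graph. Run the learner for at most $T$ steps on outputs of Embed, each using $r$ fresh examples from the source.
2. Generate $m=\lceil20/\varepsilon\rceil$ further outputs in the same way. Call them *challenges*.
3. Generate $9m$ *references* by applying Embed to uniform examples.
4. Score each of these $10m$ points by dividing the evaluator's value by $\prod(1+\tau x_ix_j)$, where the product ranges over gadget edges. Assign score $0$ if evaluation fails or exceeds time $T$.
5. Accept if some challenge has a strictly larger score than every reference.

Implement Embed with error $2^{-2n}$. The total running time is $T\cdot\mathrm{poly}(N)<2^{n^\alpha}$. If the source is uniform, the scored points are exchangeable, so the acceptance probability is at most $1/10$.

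Now suppose the source has secret $s$. All simulation errors together have probability $o(1)$. By Proposition 1, the learner satisfies (4) with probability at least $2/3-o(1)$. Condition on this event.

On its support, $W_{\rm null}$ is proportional to $\nu$. Each score is therefore within a factor $2$ of a common multiple of $\widehat P/W_{\rm null}$. Equations (4) and (5) imply
$$W_s\big(\widehat P\ge\varepsilon W_s/8\big)\ge3\varepsilon/8,\qquad W_s\big(W_s<\rho^{-r}W_{\rm null}\big)\le\rho^{r/2}\le\varepsilon/8.$$
Put $\Lambda=\varepsilon\rho^{-r}/8$. Each challenge has $\widehat P/W_{\rm null}\ge\Lambda$ with probability at least $\varepsilon/4$, so some challenge does with probability at least $1-e^{-5}$.

By Markov's inequality, some reference has $\widehat P/W_{\rm null}\ge\Lambda/5$ with probability at most $45m/\Lambda=o(1)$. The test thus accepts with probability at least $0.6$ for large $n$. Its advantage is at least $1/2$, contradicting Assumption 1. ∎

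**Proof of Theorem 2.** Fix a graph satisfying Proposition 1, and fix the algorithm's random seed. Run the algorithm, answering every query by its expectation under $W_{\rm null}$. Let $\widehat P$ be its output.

The likelihood ratio of one example is $1+(1-2\eta)(-1)^{b+\langle s,a\rangle}$. Hence the functions $D_s/D_{\rm null}-1$ are pairwise orthogonal in $L^2(D_{\rm null})$, with squared norms at most $2^r$. Applying Bessel's inequality to $z\mapsto\mathbb E\,q(\mathrm{Embed}(z))$ gives
$$\sum_s\big(\mathbb E_{W_s}q-\mathbb E_{W_{\rm null}}q\big)^2\le2^r.$$
For all but $4T^32^r$ secrets, every answer is therefore within $1/(2T)$ of its expectation under $W_s$. For these secrets, the answers are valid for the Huber contamination in Proposition 1.

Next, suppose $\widehat P$ satisfies (4) for $m=\lceil4/\varepsilon\rceil$ distinct secrets. Put $f_s=\min(\widehat P,W_s)$ for these secrets. Pointwise,
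$$\widehat P\ge\max_sf_s\ge\sum_sf_s-\sum_{s<s'}\min(f_s,f_{s'}).$$
Summing over $x$ and using (5) gives $1\ge2-m^2\rho^{2r}=2-o(1)$, a contradiction.

Consider the oracle that gives the null answer whenever it is valid. Against this oracle, the algorithm succeeds on at most $4T^32^r+m=o(2^n)$ secrets. Averaging over the seed yields a secret on which its success probability is $o(1)$. ∎

## C Robust learning proofs (Section 4)

### C.1 Proof of Lemma 3

Let $\Gamma^G_{ij}$ be the sum of $\tau^{\text{length}}$ over self-avoiding paths from $i$ to $j$ in $G$, with $\Gamma^G_{ii}=1$. This matrix is symmetric and nonnegative. Its row sums, and hence its operator norm, are at most
$$K=1+\frac{\Delta\tau}{1-(\Delta-1)\tau}.$$
We claim that, for arbitrary external fields,
$$\big|\mathbb E[f\mid x_i=1]-\mathbb E[f\mid x_i=-1]\big|\le\sum_j\Gamma^G_{ij}c_j.\tag{6}$$

We use induction on the number of vertices. Fixing the $i$th argument of $f$ to $1$ changes the difference by at most $c_i$. The two conditional laws are Ising models on $G-i$ whose fields differ by $2J_{iv}$ at each neighbor $v$.

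Change these fields one at a time. A change at $v$ leaves the conditional laws given $x_v$ unchanged. It alters $\Pr(x_v=1)$ by at most
$$\sup_y\tfrac12\big|\tanh(y+J_{iv})-\tanh(y-J_{iv})\big|\le\tau.$$
By induction, it alters the expectation by at most $\tau\sum_j\Gamma^{G-i}_{vj}c_j$. Summing over $v$ proves (6).

Now reveal the spins in order. Conditioning on earlier spins gives an Ising model on a subgraph. By (6), the $i$th Doob martingale increment of $f$ lies conditionally in an interval of length at most $(\Gamma^Gc)_i$. Hoeffding's lemma bounds the logarithmic moment generating function by $\|\Gamma^Gc\|^2/8\le K^2\|c\|^2/8$. ∎

### C.2 Proof of Lemma 4

**Part 1.** Write $a=(a_0,a')$. The mean of $\langle a,\tilde x\rangle$ is within $\|a'\|$ of $a_0$. By Lemma 3, its centered version is subgaussian at scale $C\|a'\|$. This proves the fourth-moment bound.

For the lower bound, color the graph with $\Delta+1$ colors. One color class carries at least a $1/(\Delta+1)$ fraction of $\|a'\|^2$. Given the other spins, the spins in this class are independent, each with variance at least $\operatorname{sech}^2(B+\Delta\beta)$. Hence
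$$\mathbb E\langle a,\tilde x\rangle^2\ge\|a'\|^2/C+(|a_0|-\|a'\|)_+^2\ge\|a\|^2/C'.$$

**Part 2.** Let $\zeta_i=x_i-\mathbb E[x_i\mid x_{-i}]$ and $g_i=\langle A_i,\tilde x\rangle$. Then
$$\langle A,\nabla\ell(\theta^*;x)\rangle=-\sum_i\zeta_ig_i.$$
This has mean zero because $g_i$ does not depend on $x_i$.

In its second moment, pairs with $i=j$ or $ij\in E$ contribute at most $4(\Delta+1)\sum_i\mathbb Eg_i^2\le C\|A\|^2$.

For any other pair, condition on all spins except $x_i$ and $x_j$. These two spins are then independent, and $\zeta_i,\zeta_j$ are their centered versions. The conditional expectation of $\zeta_i\zeta_jg_ig_j$ is therefore $A_{ij}A_{ji}$ times the two conditional variances. Such pairs contribute at most $\sum_{i,j}|A_{ij}A_{ji}|\le\|A\|^2$. ∎

### C.3 Proof of Theorem 3

We may assume that $\varepsilon$ is below a small constant, since otherwise the bound is trivial.

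**The clean sample.** Consider all products of at most four of the bounded variables $x_1,\dots,x_N,\zeta_1,\dots,\zeta_N$. By Hoeffding's inequality, with probability at least $1-\delta$, each clean empirical mean is within $c_0\sqrt\varepsilon/N^2$ of its expectation. Here $c_0$ is as small a constant as we wish. The rest of the proof is deterministic on this event.

The clean sample has covariance $O(1)$ in operator norm, so Fact 3 gives $\|\widehat m-\mathbb E_Px\|\le1$. Expand the expressions in Lemma 4 into the products above. Using $\|a\|_1^2\le(N+1)\|a\|^2$ and $\|A\|_1^2\le N^2\|A\|^2$, we see that its second- and fourth-moment bounds hold for the clean empirical distribution, with adjusted constants. They hold simultaneously for all admissible $\widehat m$.

Let $\mathcal L$ be the clean empirical loss. The same expansion gives $\|\nabla\mathcal L(\theta^*)\|\le\sqrt\varepsilon$.

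**Contraction.** On $\Theta$, all $|\langle\theta_i,\tilde x\rangle|$ are bounded by a constant. By part 1 of Lemma 4, the Hessian of $\mathcal L$ lies between $I/C$ and $CI$ there. A gradient step with a small constant step size is therefore a $(1-c_1)$-contraction, for a constant $c_1>0$.

Since $\tanh$ is $1$-Lipschitz,
$$\big|\langle A,\nabla\ell(\theta;x)-\nabla\ell(\theta^*;x)\rangle\big|\le\sum_i\big|\langle\theta_i-\theta_i^*,\tilde x\rangle\langle A_i,\tilde x\rangle\big|.$$
By the fourth-moment bound and Cauchy–Schwarz, the right side has empirical $L^2$ norm at most $C\|\theta-\theta^*\|\|A\|$. Together with part 2, this bounds the covariance of the clean gradients by $C(1+\|\theta-\theta^*\|)^2I$.

Suppose we know a bound $d_j$ on the error of the $j$th iterate, starting from $d_0=O(\sqrt N)$. Call RobustMean with variance bound $C(1+d_j)^2$. Its error is at most $C\sqrt\varepsilon(1+d_j)$. Projection is nonexpansive, so the next error is at most
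$$d_{j+1}=(1-c_1)d_j+C\sqrt\varepsilon(1+d_j).$$
After $O(\log(N/\varepsilon))$ rounds, $\|\theta-\theta^*\|\le C\sqrt\varepsilon$.

**Sparsification.** Each row of $J$ is $\Delta$-sparse, and each row of $J'$ is a best $\Delta$-sparse approximation to the corresponding row of $(\theta_{ij})_{i,j\ge1}$. Thus $\|J'-J\|\le2\|\theta-\theta^*\|$.

Step 4 retains a pair only if both rows retain it, so the output has degree at most $\Delta$. It also satisfies
$$|\widehat J_{ij}-J_{ij}|\le\max\big(|J'_{ij}-J_{ij}|,\ |J'_{ji}-J_{ij}|\big).$$
Rows of $\widehat J-J$ have at most $2\Delta$ nonzero entries, and $|\widehat m_j|\le1$. It follows that
$$\|\widehat J-J\|+\|\widehat h-h\|\le C\sqrt\varepsilon.$$

**Total variation.** Let
$$f(x)=\sum_{i<j}(\widehat J_{ij}-J_{ij})x_ix_j+\sum_i(\widehat h_i-h_i)x_i.$$
By the same sparsity, its coordinate oscillations satisfy $\sum_jc_j^2\le C\varepsilon$. Lemma 3 gives
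$$\mathrm{KL}(P\,\|\,\widehat P)=\log\mathbb E_Pe^{f-\mathbb E_Pf}\le C\varepsilon.$$
Pinsker's inequality completes the proof. ∎

## D Auxiliary results

**Fact 1 (Guo and Jerrum, 2018).** For fixed $\beta>0$, the zero-field Ising model with all couplings equal to $\beta$ on any $N$-vertex graph can be sampled within total variation $\delta$ in time $\mathrm{poly}(N,\log(1/\delta))$.

**Fact 2 (Bollobás, 1980).** For a sufficiently long degree sequence with entries in $\{1,\dots,\Delta\}$ and even sum, a uniform matching of the half-edges gives a simple graph with probability at least a constant $c(\Delta)>0$. Conditioned on being simple, the graph is uniform among simple graphs with those degrees.

**Fact 3 (see Diakonikolas and Kane, 2023, Chapter 2).** Let $\varepsilon$ be below a universal constant. There is a deterministic polynomial-time algorithm RobustMean with the following guarantee. Given $\varepsilon$, $\sigma$, and an adaptive corruption of rate $\varepsilon$ of a finite multiset whose covariance is at most $\sigma^2I$, it returns the mean of the original multiset to Euclidean accuracy $O(\sigma\sqrt\varepsilon)$.
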